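# What the bootstrap estimates for weighted envelope estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted envelope estimators are paired with a nonparametric bootstrap that is meant to capture the variability of dimension selection. Existing justifications concern limits in which this variability has disappeared, and they leave the 1D algorithm unresolved. We address both issues for a vector parameter of fixed length. We assume that the initial estimator and its covariance estimator have a nonsingular joint normal limit that the bootstrap reproduces.

Our main result applies to any rule built from these two statistics by arithmetic, exponentials and minimization. The percentile interval of nominal level $1-\alpha$ covers the median of the same rule, applied to half as many observations, with limiting probability at least $1-\alpha/(1-\alpha)$. This holds along every sequence of distributions for which the normal approximations are valid, with no condition on smoothness, signal strength or eigenvalue gaps. The interval can therefore undercover the parameter appreciably only through median bias.

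For weights with a logarithmic penalty and at every fixed parameter value, the variance of the limiting bootstrap law has expectation between one and two times the asymptotic variance. For the 1D algorithm with these weights, the bootstrap is consistent at almost every parameter value of each positive envelope dimension, and it is inconsistent in an explicit three-dimensional example.

**Keywords**: envelope methodology; model averaging; percentile interval; median bias; Gaussian isoperimetry; 1D algorithm

## 1 Introduction

Consider an independent sample $\mathbf X_1,\dots,\mathbf X_n$, an estimator $\widetilde\theta$ of $\theta\in\mathbb R^p$, and an estimator $\widehat M$ of a matrix $M>0$, usually the asymptotic covariance of $\widetilde\theta$. Envelope methods project $\widetilde\theta$ onto an estimate of the smallest reducing subspace of $M$ that contains $\theta$ (Cook et al., 2010; Cook and Zhang, 2015). The subspace is estimated by full Grassmannian (FG) optimization or by the faster 1D algorithm (Cook and Zhang, 2016). Its dimension $u$ is chosen by a criterion such as those of Zhang and Mai (2018).

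Standard errors that treat the selected dimension as known can be very misleading. Eck and Cook (2017) and Eck (2020) therefore average the envelope estimators over all dimensions and bootstrap the average. The theory in Eck (2020) shows that the weight at $u$ tends to one, so that one is eventually bootstrapping the estimator at the true dimension. Two questions remain.

1. What does this bootstrap measure while the selection is still uncertain?
2. Is it valid for the 1D estimator even at the true dimension? Eck (2020) notes that his argument for the FG estimator does not extend to this case.

General theory is discouraging. The bootstrap is inconsistent for many nondifferentiable estimators (Dümbgen, 1993; Beran, 1997; Andrews, 2000; Fang and Santos, 2019). The distribution of an estimator after model selection cannot be estimated uniformly well by any method (Leeb and Pötscher, 2005). Hahn and Liao (2021) show that bootstrap standard errors are conservative when the bootstrap distribution is consistent, which is the property in doubt here. Kuchibhotla et al. (2024) show that small median bias suffices for valid intervals, using a procedure based on disjoint subsamples in place of the bootstrap.

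In this paper we show that the ordinary bootstrap retains guarantees even when it is inconsistent. Throughout, $p$ is fixed, and $(\widetilde\theta,\widehat M)$ has a nonsingular normal limit that the bootstrap reproduces.

Theorem 1 answers the first question. For any definable rule in the sense of Section 2, the percentile interval is a confidence interval for the median of that rule at half the sample size, at nearly its nominal level. The result holds along drifting sequences of distributions. It does not give uniform coverage of $\theta$ itself, which can fail through bias (Section 5.2). Theorem 2 bounds the errors of bootstrap variances and intervals at every fixed parameter value. Theorems 3 and 4 answer the second question.

The proofs use a known feature of resampling: unconditionally, a bootstrap statistic has twice the sampling variance of the original one. This feature is central in the work of Efron and Tibshirani (1998) and Shimodaira (2004) on regions with smooth boundaries. We combine it with the Gaussian isoperimetric inequality, which requires no smoothness. We are not aware of an earlier version of Theorem 1.

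## 2 Envelope properties

**Definition 1** (Envelope). A subspace reduces the symmetric matrix $M$ if $M$ maps it into itself. The envelope $\mathcal E$ of $h=(\theta,M)$ is the smallest subspace that reduces $M$ and contains $\theta$.

We write $u=\dim\mathcal E$, $P$ for the projection onto $\mathcal E$, and $Q=I-P$. In an orthonormal basis $(\Gamma,\Gamma_0)$ adapted to $\mathcal E$,
$$
\theta=\Gamma\eta,\qquad M=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T .
$$
Pairs consisting of a vector and a symmetric matrix are identified with points $x=(x_\theta,x_M)$ of $\mathbb R^d$, where $d=p+p(p+1)/2$.

Envelope estimators are discontinuous functions of $\widehat h=(\widetilde\theta,\widehat M)$. The following notion replaces smoothness.

**Definition 2** (Definable rule). A set or function is definable if it can be described by a finite formula involving real constants, arithmetic, inequalities, the exponential function and quantifiers over the real numbers. It is semialgebraic if the exponential function is not needed.

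Logarithms, spectral projections, minimizers with lexicographic tie-breaking, and compositions of these are definable. We use three consequences of the theorem of Wilkie (1996); see van den Dries (1998).

- A definable real function of one variable is eventually monotone.
- A definable set is Borel, and its boundary has Lebesgue measure zero.
- The sets in a definable family have a bounded number of connected components.

In addition, a semialgebraic function of small $t>0$ is either zero or asymptotic to a constant times a power of $t$ (Bochnak et al., 1998).

## 3 Weighted envelope methodology

We regard each estimator as a function of $h=(\theta,M)$, to be evaluated at $\widehat h$. All minimizations are global, and ties are broken lexicographically. If $M$ is not positive definite, every estimator returns $\theta$. Each of the two methods below gives an estimate $\Theta_k(h)$ and a lack of fit $D_k(h)\ge0$ at dimension $k=0,\dots,p$.

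### 3.1 Estimation via full Grassmannian optimization

Let $\Gamma_k$ minimize
$$
J(\Gamma)=\log|\Gamma^TM\Gamma|+\log|\Gamma^T(M+\theta\theta^T)^{-1}\Gamma|
$$
over semi-orthogonal $p\times k$ matrices, with $J=0$ for $k=0$. Put $\Theta_k=\Gamma_k\Gamma_k^T\theta$ and $D_k=J(\Gamma_k)-J(I_p)$.

### 3.2 Estimation via the 1D algorithm

Let $Q_j$ project onto the orthogonal complement of the directions $g_1,\dots,g_j$ found so far, with $Q_0=I$. Put $\theta^{(j)}=Q_j\theta$ and $M^{(j)}=Q_jMQ_j$. The next direction $g_{j+1}$ minimizes
$$
\log(v^TM^{(j)}v)+\log\{v^T(M^{(j)}+\theta^{(j)}\theta^{(j)T})^{-1}v\}
$$
over unit vectors in the range of $Q_j$, the inverse being taken on that range. Call the minimum $\phi_{j+1}$. Put $\Theta_k=\theta-\theta^{(k)}$ and $D_k=-\sum_{j>k}\phi_j$.

A *population path* is any sequence $g_1,\dots,g_u$ of successive minimizers at the true $h$, under any choice among ties. For $u\geq 1$, it *stops early* if $\theta^{(u-1)}=0$.

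### 3.3 Limiting properties of weighted envelope estimators

For either method and a nominal sample size $\nu$, define
$$
\Theta(h,\nu)=\sum_{k=0}^p w_k\Theta_k(h),\qquad w_k\propto\exp\{-\nu D_k(h)-k\,\mathrm{pen}(\nu)\},\qquad \sum_k w_k=1. \tag{1}
$$
The estimator is $\widehat\theta=\Theta(\widehat h,n)$. We consider three cases, with $C>0$.

- **Case L.** $\mathrm{pen}(\nu)=C\log\nu$. This gives the estimators of Eck (2020).
- **Case C.** $\mathrm{pen}(\nu)=C$, as in Akaike's criterion.
- **Case F.** All weight is placed on one fixed dimension $k\ge u$.

In cases L and C we also allow all weight to be placed on the smallest index that maximizes $w_k$. Bootstrapping that rule is the variable $u$ regime of Eck (2020). All of these rules are definable functions of $(h,\nu)$.

**Lemma 1.** *Fix $h$ with $M>0$. For both methods there are $c,K>0$ such that, for all $h'=(\theta',M')$ near $h$,*
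$$
D_k(h')\ge c\|\theta'-\Theta_k(h')\|^2\quad(0\le k\le p),\qquad D_k(h')\le K\|h'-h\|^2\quad(k\ge u).
$$

**Lemma 2.** *Fix $h$ with $M>0$, and put $F_\nu(x)=\sqrt\nu\{\Theta(h+x/\sqrt\nu,\nu)-\theta\}$. In all three cases the limit*
$$
\delta(x)=\lim_{\nu\to\infty}F_\nu(x)
$$
*exists and is finite for every $x$. In cases L and F, $\delta(sx)=s\delta(x)$ for $s>0$. The bound*
$$
\|F_\nu(x)\|\le K(1+\|x\|)\quad\text{for all $x$ and all large $\nu$} \tag{2}
$$
*holds in cases C and F. It holds in case L for the FG method, and for the 1D method if no population path stops early.*

The function $\delta$ need not be linear or continuous. All proofs are in the Supplementary Materials.

## 4 Bootstrapping for weighted envelope estimators

### 4.1 Nonparametric bootstrap

Let $\widehat h^*$ be computed from $n$ observations drawn with replacement from the data. Starred probabilities, moments and quantiles are conditional on the data, and we ignore Monte Carlo error. Let $\widehat h^\circ$ be computed from $\lfloor n/2\rfloor$ observations from the population. The population may change with $n$, and $h_n$ denotes its parameter.

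Let $Z$ and $Z'$ be independent $N(0,\Xi)$ vectors, where $\Xi$ is nonsingular. Our assumptions are the following.

- **(A1)** $\xi_n=\sqrt n(\widehat h-h_n)\overset d\to Z$.
- **(A2)** The conditional law of $\xi_n^*=\sqrt n(\widehat h^*-\widehat h)$ converges weakly, in probability, to $N(0,\Xi)$.
- **(A3)** $\sqrt n(\widehat h^\circ-h_n)\overset d\to\sqrt2Z$.

For a fixed population, (A3) follows from (A1). For the sample mean and sample covariance, all three hold whenever the fifth moments are bounded and the joint asymptotic covariance converges to a nonsingular limit. None of the assumptions involves the envelope.

### 4.2 For arbitrary parameter sequences

**Theorem 1.** *Assume (A1)–(A3). Let $S(h,\nu)$ be any real-valued definable function, and let $\nu_n$ be any sequence. Put $S^*=S(\widehat h^*,\nu_n)$ and $S^\circ=S(\widehat h^\circ,\nu_n)$. For $0<\alpha<1$, let $\mathcal I_n$ be the closed interval between the $\alpha/2$ and $1-\alpha/2$ bootstrap quantiles of $S^*$.*

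*(i) Suppose that $b\ge0$ and that the numbers $\mu_n$ satisfy*
$$
\liminf_n\ \min\{\mathbb P(S^\circ\le\mu_n),\ \mathbb P(S^\circ\ge\mu_n)\}\ge\tfrac12-b .
$$
*Then*
$$
\limsup_n\mathbb P(\mu_n\notin\mathcal I_n)\le\frac{\alpha+4b}{1-\alpha}. \tag{3}
$$
*In particular, $\mathcal I_n$ covers any median of $S^\circ$ with limiting probability at least $1-\alpha/(1-\alpha)$.*

*(ii) Let $T_n(s)=\max[-1,\min\{1,r_n(s-c_n)\}]$ for arbitrary sequences $r_n>0$ and $c_n$. Then*
$$
\tfrac12\operatorname{Var}T_n(S^\circ)-o(1)\ \le\ \mathbb E\operatorname{Var}^*T_n(S^*)\ \le\ \operatorname{Var}T_n(S^\circ)+o(1).
$$

**Remarks**:

1. Take $S=\ell^T\Theta$ for a contrast $\ell$. The choice $\nu_n=n$ is the bootstrap of Eck (2020). With $\nu_n=n/2$, $S^\circ$ is the estimate that would be reported from half as many observations.
2. The theorem is stated for sequences. It therefore holds uniformly over any family of populations in which every sequence has a subsequence satisfying (A1)–(A3). This includes signals at the selection threshold, merging eigenvalues and near ties in the optimization.
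3. A nominal 95% interval has limiting coverage at least 94.7%. A linear statistic gives exactly 95%, so little is lost by allowing arbitrary selection. If the half-sample rule is asymptotically median unbiased for $\ell^T\theta$, the same guarantee applies to $\ell^T\theta$.
4. For a linear statistic, halving the sample doubles the variance. The factor $1/2$ in (ii) thus corresponds to a correctly calibrated bootstrap.
5. The proof uses nothing about envelopes. It applies to any definable function of any statistic of fixed dimension that satisfies (A1)–(A3), and the constants do not depend on that dimension.

### 4.3 For a fixed parameter

Now fix the population. Let $\widehat\theta^*=\Theta(\widehat h^*,n)$ in cases L and F. In case C let $\widehat\theta^*=\Theta(\widehat h^*,n/2)$, so that the weights match the doubled variance. Put
$$
W=(Z+Z')/\sqrt2,\qquad \Delta=\delta(Z),\qquad \Delta^*=\sqrt2\,\delta(W)-\delta(Z).
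$$

**Theorem 2.** *Assume (A1) and (A2) at a fixed $h$ with $M>0$. Use either method, in any of cases L, C and F. Then $\sqrt n(\widehat\theta-\theta)$ and the bootstrap law of $\sqrt n(\widehat\theta^*-\widehat\theta)$ converge jointly in distribution to $\Delta$ and the conditional law of $\Delta^*$ given $Z$. Moreover:*

*(i) The bootstrap law converges in probability to the law of $\Delta$ if and only if $\delta$ agrees almost everywhere with a linear map.*

*(ii) For every $\ell$, with infinite values allowed,*
$$
\operatorname{Var}(\ell^T\Delta)\ \le\ \mathbb E\operatorname{Var}(\ell^T\Delta^*\mid Z)\ \le\ 2\operatorname{Var}(\ell^T\Delta). \tag{4}
$$
*If (2) holds and $\mathbb E^*\|\xi_n^*\|^3=O_P(1)$, these quantities are finite, and $n\operatorname{Var}^*(\ell^T\widehat\theta^*)$ converges in distribution to $\operatorname{Var}(\ell^T\Delta^*\mid Z)$.*

*(iii) Let $|\cdot|$ be any seminorm, and let $q_n^*$ be the $1-\alpha/2$ bootstrap quantile of $|\widehat\theta^*-\widehat\theta|$. For every $\varepsilon>0$,*
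$$
\liminf_n\mathbb P\left\{|\widehat\theta-\theta|\le(1+\sqrt2)\,q_n^*+\varepsilon n^{-1/2}\right\}\ge1-\alpha .
$$

**Remarks**:

1. Eck (2020) suggests that his bootstrap tends to be conservative. Part (ii) proves an asymptotic version of this, on average over samples, and limits the excess to a factor of two. His variance formula is centered at $\widehat\theta$, which can only increase it.
2. Part (i) parallels the criterion of Fang and Santos (2019). Their assumption of Hadamard directional differentiability would force $\delta$ to be continuous, and this fails in Section 5.1.
3. Part (iii) allows the limit law to be biased. Unlike Theorem 1, it is a pointwise statement.

### 4.4 For the 1D algorithm

For a population path $G$ that does not stop early, put
$$
a_j=g_j^TMg_j,\qquad y_j^2=a_j^2(e^{-\phi_j}-1),\qquad \psi_G(\lambda)=\prod_{j=1}^u\frac{\lambda-a_j}{(\lambda-a_j)^2+y_j^2}.
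$$
Let $\chi(\lambda)=\det(\lambda I-\Omega)$, and define the linear map
$$
L(x)=\frac{d}{dt}\,\chi(M+tx_M)(\theta+tx_\theta)\Big|_{t=0}.
$$

**Theorem 3.** *Let $u\ge1$. Use the 1D method in case L, or in case F with $k=u$.*

*(i) Suppose that no population path stops early. As $t\downarrow0$, the path computed at $h+tx$ converges to a population path $G(x)$, and*
$$
\delta(x)=x_\theta-\psi_{G(x)}(M)\,QL(x). \tag{5}
$$

*(ii) For Lebesgue almost every $(\eta,\Omega)$, and for all $\Gamma$ and $\Omega_0$, the population path is unique up to signs and does not stop early. Then $\delta$ is linear, and the bootstrap is consistent under (A1) and (A2).*

*(iii) There is a normal population with $p=3$, $u=2$ and distinct eigenvalues for which the bootstrap is inconsistent.*

In cases C and F, selection variability can survive in the limit. Theorem 1 nevertheless gives intervals for the parameter without any inflation.

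**Theorem 4.** *Let $u\ge1$, and use the 1D method in any of cases L, C and F. For almost every $(\eta,\Omega,\Omega_0)$, every fixed population with this parameter that satisfies (A1) and (A2), and every $\ell\ne0$, the percentile interval based on $\ell^T\Theta(\widehat h^*,n)$ covers $\ell^T\theta$ with limiting probability at least $1-\alpha/(1-\alpha)$. At these parameter values, $\delta$ is nonlinear in case C if $u<p$, and in case F if $u<k<p$.*

## 5 Examples

### 5.1 A tie in the 1D algorithm

This example proves Theorem 3(iii). Let $\widehat h$ consist of the mean and covariance of a sample from $N(\theta,M)$, where
$$
\theta=\begin{pmatrix}1\\2\\0\end{pmatrix},\qquad M=\begin{pmatrix}3&2&0\\2&2&0\\0&0&1/2\end{pmatrix}.
$$
The envelope is the plane of the first two coordinates. By (7) below, both directions of a population path lie in this plane. For a unit vector $v$ in it, put $s=v_1^2$. The exponential of the first objective function is
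$$
\tfrac14(2+s+4v_1v_2)(2+s-4v_1v_2)=\tfrac14(17s^2-12s+4).
$$
Up to sign there are two minimizers, $v_\pm=(\sqrt6,\pm\sqrt{11},0)^T/\sqrt{17}$. Neither is parallel to $\theta$, so neither path stops early.

The two paths have $a_1=(40\pm4\sqrt{66})/17$ and $a_2=5-a_1$. Thus $(a_1,a_2)$ is approximately $(4.264,0.736)$ for $v_+$ and $(0.441,4.559)$ for $v_-$. Consequently $\psi_+(1/2)>0>\psi_-(1/2)$. Also $QL\ne0$, because $\chi(1/2)=-1/4$.

Let $\dot\phi(v;x)$ be the derivative of the first objective function with respect to $h$, in the direction $x$. Suppose the minimizer at $h+tx$ tends to $v_-$ up to sign. Then the minimum is at least $\phi_1+t\dot\phi(v_-;x)+o(t)$ and at most $\phi_1+t\dot\phi(v_+;x)+o(t)$. The same holds with the signs exchanged. Hence the sign of $\dot\phi(v_+;x)-\dot\phi(v_-;x)$ determines $G(x)$.

This linear functional is nonzero, since the gradients (11) at $v_+$ and $v_-$ are nonzero and not parallel. By (5), $\delta$ equals two different linear maps on two open half-spaces. Theorem 2(i) shows that the bootstrap is inconsistent.

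### 5.2 Selection bias

Take $N(\theta_n,I)$ data with $\theta_n=n^{-1/2}(\log n)^{1/4}\ell$ for a unit vector $\ell$, and consider case L. In both the sample and the resample, $nD_0=o_P(\log n)$. Therefore $1-w_0\le p\,n^{-C+o_P(1)}$, and the weighted estimate and its replicates are $o_P(n^{-1/2})$.

The percentile interval misses $\ell^T\theta_n$ with probability tending to one, as the work of Leeb and Pötscher (2005) leads one to expect. By Theorem 1, it still covers the median of the half-sample estimator at nearly its nominal level.

### 5.3 The half sample and the constant $1+\sqrt2$

Consider the definable rule $S(h)=\|h\|$ at $h=0$, with $\Xi=I_d$. In the limit the scaled estimate is $\|Z\|$ and its replicate is $\|Z+Z'\|$. As $d\to\infty$, these are $\sqrt d+O_P(1)$ and $\sqrt{2d}+O_P(1)$.

The half-sample median in Theorem 1 therefore cannot be replaced by the full-sample median. Likewise, an inflation factor below $1/(\sqrt2-1)=1+\sqrt2$ gives coverage tending to zero for this rule. We do not claim that the constant in Theorem 2(iii) is optimal for envelope estimators in particular.

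## 6 Discussion

Dimension selection adds both variability and bias to an envelope estimator. Under (A1)–(A3), a bootstrap that repeats the selection accounts for the variability in the sense of Theorem 1, however unstable the selection is. It does not account for the bias. A short bootstrap interval locates the median of the procedure, and that median may be far from $\theta$ when a weak component has been discarded.

For the 1D algorithm with logarithmic weights, consistency holds at almost every parameter value but can fail at a tie. Theorem 2 limits the consequences of such a failure.

Three restrictions deserve mention. The dimension $p$ is fixed, and we give no rates of convergence. The matrix $\Xi$ must be nonsingular, which excludes a direct application when $\widehat M$ is a smooth function of $\widetilde\theta$. If that function is definable, Theorem 1 still applies with $\widetilde\theta$ as the underlying statistic. Finally, Theorems 2–4 concern global minimizers, whereas Theorem 1 also covers definable algorithms that are stopped after a bounded number of iterations.

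## Supplementary Materials: proofs of technical results

The constants $c$ and $K$ may change from line to line. We write $\Phi$ for the standard normal distribution function.

### Two auxiliary lemmas

The first lemma combines the uniformity criterion of Billingsley and Topsøe (1967) with a cube count of Vitushkin type; see Yomdin and Comte (2004).

**Lemma 3.** *Let $\mathcal B$ be a definable family of subsets of $\mathbb R^d$, and let $\mathsf N$ be a nonsingular normal law. Then $\sup_{B\in\mathcal B}|\mu(B)-\mathsf N(B)|\to0$ as the Prokhorov distance between $\mu$ and $\mathsf N$ tends to zero.*

*Proof.* The intersections of the boundaries $\partial B$ with affine subspaces form a definable family. They therefore have at most $K$ connected components.

Fix a bounded box and a set $B\in\mathcal B$. Since $\partial B$ is null, there is a cubical grid of mesh $r$ with no vertex in $\partial B$. In each cube that meets $\partial B$, take a face of least dimension that meets it; the cube itself counts as a face. This face has dimension at least one, and its relative boundary misses $\partial B$. It therefore contains a whole component of the intersection of $\partial B$ with its affine span.

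The cubes meeting the box have $O(r^{1-d})$ such spans, and each face lies in at most $2^d$ cubes. Hence $O(r^{1-d})$ of these cubes meet $\partial B$, uniformly in $B$. Letting the box grow, we find that the $\mathsf N$-measure of the $r$-neighborhood $(\partial B)^r$ tends to zero uniformly in $B$.

If the Prokhorov distance is below $r$, then $|\mu(B)-\mathsf N(B)|\le r+\mathsf N\{(\partial B)^r\}$. ∎

**Lemma 4.** *(a) Let $B$ be a Borel set with $\mathbb P(Z+Z'\in B)\ge1/2-b$, where $b\ge0$. Put $H(x)=\mathbb P(x+Z'\in B)$. For $0<\gamma<1/2$,*
$$
\mathbb P\{H(Z)\le\gamma\}\le\frac{\gamma+2b}{1-2\gamma}.
$$

*(b) For Borel $f$, with infinite values allowed,*
$$
\tfrac12\operatorname{Var}f(Z+Z')\le\mathbb E\operatorname{Var}\{f(Z+Z')\mid Z\}\le\operatorname{Var}f(Z+Z').
$$
*If the variance is finite, equality holds on the left only when $f$ is affine almost everywhere.*

*(c) For Borel $f$, the event $\mathbb P\{f(W)\ge f(Z)\mid Z\}\le\gamma$ has probability at most $2\gamma$.*

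The Neyman–Pearson step in (a) is also used in randomized smoothing (Cohen et al., 2019). Part (b) is a Gaussian form of the argument of Efron and Stein (1981). Part (c) resembles the factor-two bound of Meng (1994).

*Proof.* After a linear change of variables, $\Xi=I$.

(a) Let $A=\{H\le\gamma\}$ and $\beta=\mathbb P(Z\in A)$. If $\beta\le\gamma$ there is nothing to prove. If $\beta=1$, then $1/2-b\le\gamma$ and the bound exceeds one. Otherwise write $\beta=\Phi(-s)$ and $\gamma=\Phi(-t)$, with $s<t$.

The Neyman–Pearson lemma for two normal means gives
$$
H(x)\le\Phi\{-t+\operatorname{dist}(x,A)\}.
$$
The Gaussian isoperimetric inequality (Borell, 1975) states that $\mathbb P\{\operatorname{dist}(Z,A)\le r\}\ge\Phi(r-s)$ for $r\ge0$. Thus $\operatorname{dist}(Z,A)$ is stochastically at most $(Y+s)_+$, where $Y$ is standard normal. It follows that
$$
\tfrac12-b\le\mathbb EH(Z)\le\mathbb E\,\Phi\{-t+(Y+s)_+\}\le\mathbb E\,\Phi(Y+s-t)+\gamma\,\mathbb P(Y<-s)=\Phi\Big(\frac{s-t}{\sqrt2}\Big)+\gamma\beta .
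$$
Among intervals of a given length, the centered one has the largest normal probability. Hence
$$
\beta-\gamma=\Phi(t)-\Phi(s)\le2\Phi\Big(\frac{t-s}2\Big)-1\le2\Phi\Big(\frac{t-s}{\sqrt2}\Big)-1\le2\gamma\beta+2b .
$$
Rearranging proves (a).

(b) Suppose the variance is finite. Expand $f(\sqrt2W)$ in Hermite polynomials of $W$, and let $\sigma_k^2$ be the variance of the component of degree $k$. The correlation between $W$ and $Z$ is $2^{-1/2}$. By Mehler's formula, the middle expression in (b) equals $\sum_{k\ge1}(1-2^{-k})\sigma_k^2$. This gives both bounds and the equality case.

For general $f$, truncate it to $[-K,K]$. Each variance is half the expected squared difference of two independent, or conditionally independent, copies. Monotone convergence therefore applies as $K\to\infty$.

(c) Write the event as $\{Z\in A\}$, and let $\beta$ be its probability. The Hermite expansion of the indicator of $A$ gives $\mathbb P(Z\in A,W\in A)\ge\beta^2$. Since $(Z,W)$ is exchangeable,
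$$
\mathbb P(Z\in A,W\in A)\le2\,\mathbb P\{Z\in A,\ f(W)\ge f(Z)\}\le2\gamma\beta .
$$
Thus $\beta\le2\gamma$. ∎

### Proof of Theorem 1

(i) Put $B_n=\{x:S(h_n+x/\sqrt n,\nu_n)\le\mu_n\}$ and $H_n(x)=\mathbb P(x+Z'\in B_n)$. All translates of all the $B_n$ belong to one definable family. Lemma 3 and (A2) give
$$
\mathbb P^*(S^*\le\mu_n)=\mathbb P^*(\xi_n^*\in B_n-\xi_n)=H_n(\xi_n)+o_P(1).
$$
Lemma 3 and (A3) give $\mathbb P(Z+Z'\in B_n)\ge1/2-b-o(1)$.

The map $x\mapsto N(x,\Xi)$ is Lipschitz in total variation, so the $H_n$ share a Lipschitz constant. By (A1) and Lemma 4(a), for small $\varepsilon>0$,
$$
\limsup_n\mathbb P\{\mathbb P^*(S^*\le\mu_n)\le\alpha/2\}\le\limsup_n\mathbb P\{H_n(Z)\le\alpha/2+\varepsilon\}\le\frac{\alpha/2+\varepsilon+2b}{1-\alpha-2\varepsilon}.
$$
The same bound holds with $\mathbb P^*(S^*\ge\mu_n)$. If $\mu_n\notin\mathcal I_n$, one of these two bootstrap probabilities is at most $\alpha/2$. Adding the bounds and letting $\varepsilon\downarrow0$ gives (3).

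(ii) Put $f_n(x)=T_n\{S(h_n+x/\sqrt n,\nu_n)\}$ and $V_n(x)=\operatorname{Var}f_n(x+Z')$. The first two moments of $f_n$ are integrals, over a bounded range, of probabilities of its level sets. These sets belong to one definable family. Lemma 3 therefore gives
$$
\operatorname{Var}^*T_n(S^*)=V_n(\xi_n)+o_P(1),\qquad \operatorname{Var}T_n(S^\circ)=\operatorname{Var}f_n(Z+Z')+o(1).
$$
All these variances are bounded by one, and the $V_n$ share a Lipschitz constant. Hence $\mathbb E\operatorname{Var}^*T_n(S^*)=\mathbb EV_n(Z)+o(1)$. Now apply Lemma 4(b). ∎

### Proof of Lemma 1

*The FG method.* For any $h=(\theta,M)$ with $M>0$ and any orthogonal matrix $(\Gamma,\Gamma_0)$,
$$
J(\Gamma)-J(I_p)=\log\frac{|\Gamma^TM\Gamma|\,|\Gamma_0^TM\Gamma_0|}{|M|}+\log\{1+\theta^T\Gamma_0(\Gamma_0^TM\Gamma_0)^{-1}\Gamma_0^T\theta\}.
$$
By Fischer's inequality the first term is nonnegative, and it vanishes exactly when $\operatorname{span}(\Gamma)$ reduces $M$. The second term gives the lower bound in the lemma.

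For $k\ge u$, hold $\Gamma$ fixed at a basis of a $k$-dimensional reducing subspace containing the true envelope. The displayed expression is then a smooth nonnegative function of $h'$ that vanishes at $h$. This gives the upper bound.

*One step of the 1D method.* Consider a pair $(\theta,M)$ in dimension at most $p$, with $\theta$ bounded and the eigenvalues of $M$ in a fixed compact subset of $(0,\infty)$. These bounds are inherited at every later step, and our constants depend only on them and on $p$. Let $v$ be a minimizer and $\phi$ the minimum. Put $T=M+\theta\theta^T$.

For every unit vector $z$,
$$
(z^TMz)(z^TT^{-1}z)=(z^TMz)\Big\{z^TM^{-1}z-\frac{(z^TM^{-1}\theta)^2}{1+\theta^TM^{-1}\theta}\Big\}. \tag{6}
$$
Take for $z$ the member of an orthonormal eigenbasis of $M$ with the largest $|z^T\theta|$. This shows that $-\phi\ge c\|\theta\|^2$. The inequality $T\le(1+\theta^TM^{-1}\theta)M$ shows that $-\phi\le K\|\theta\|^2$. Consequently
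$$
c\|\theta^{(k)}\|^2\le D_k\le K\|\theta^{(k)}\|^2 .
$$
The norms $\|\theta^{(k)}\|$ decrease with $k$. It remains to show that, at $h'$, the residual after $u$ steps is at most $K\|h'-h\|$.

Put $a=v^TMv$, $N=M-aI$ and $y^2=a^2(e^{-\phi}-1)$. The stationarity condition on the sphere is $Mv/a+T^{-1}v/(v^TT^{-1}v)=2v$. Multiplying it by $aT$ gives
$$
(N^2+y^2I)v=\kappa\theta,\qquad \kappa=\theta^T(2aI-M)v. \tag{7}
$$
Here $y^2\ge c\|\theta\|^2$ and $|\kappa|\le K\|\theta\|$. Taking the inner product with $v$ gives $\|Nv\|\le K\|\theta\|$. If $\theta\ne0$, then $\kappa\ne0$, and $v$ lies in every reducing subspace that contains $\theta$.

*The defect under one step.* For a subspace $V$ with projections $P_V$ and $Q_V=I-P_V$, define its defect by
$$
\epsilon=\|Q_V\theta\|+\|Q_VMP_V\|.
$$
We claim that if $\dim V\ge1$, then one of the following holds:

- $\|\theta\|\le K\epsilon$;
- $V_1=V\cap v^\perp$ has dimension $\dim V-1$, and its defect for $(\theta^{(1)},M^{(1)})$ is at most $K\epsilon$.

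Put $v_2=Q_Vv$, and let $N'$ be the block diagonal part of $N$ with respect to $V$. Then $\|N-N'\|\le\epsilon$, so
$$
(Nv_2)^TNv\ge\|N'v_2\|^2-\epsilon\|N'v_2\|-\epsilon\|v_2\|\|Nv\|\ge-\epsilon^2/4-K\epsilon\|v_2\|\|\theta\|.
$$
The inner product of (7) with $v_2$ now gives
$$
c\|\theta\|^2\|v_2\|^2\le\epsilon^2/4+K\epsilon\|\theta\|\|v_2\|.
$$
Hence $\|\theta\|\|v_2\|\le K\epsilon$. If $\|v_2\|>1/2$, the first alternative holds.

Otherwise $\|P_Vv\|\ge1/2$, and $V_1$ has the stated dimension. Let $\Pi$ project onto the orthogonal complement of $V_1\oplus\operatorname{span}(v)$. Since $\Pi P_Vv=-\Pi v_2$, we have
$$
\|\Pi z\|\le4\|v_2\|\,|v^Tz|\qquad(z\in V).
$$
Apply this to $P_V\theta$, and to $P_VNz$ for unit vectors $z\in V_1$. We obtain
$$
\|\Pi\theta\|\le\epsilon+4\|v_2\|\|\theta\|\le K\epsilon,\qquad \|\Pi Mz\|=\|\Pi Nz\|\le\epsilon+4\|v_2\|(\|Nv\|+\epsilon)\le K\epsilon .
$$
This proves the claim.

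At $h'$, the true envelope has defect at most $K\|h'-h\|$. Apply the claim up to $u$ times. Either the first alternative occurs at some step, or we reach the zero subspace, whose defect is the norm of the residual. In both cases the residual after $u$ steps is at most $K\|h'-h\|$. ∎

### Proof of Lemma 2

The entropy of the weights in (1) is at most $\log(p+1)$. Hence, for every $j$,
$$
\sum_kw_k\,\nu D_k\le\nu D_j+j\,\mathrm{pen}(\nu)+\log(p+1). \tag{8}
$$
The same bound holds when all weight is placed on the best dimension.

Write $h'=h+x/\sqrt\nu$. When $h'$ is near $h$, Lemma 1 gives (2) in case F. Together with (8) for $j=u$, it also gives (2) in case C. Outside a fixed neighborhood of $h$, (2) follows from $\|\Theta(h',\nu)\|\le\|\theta'\|$. Each coordinate of $F_\nu(x)$ is a definable function of $\nu$, so the limit exists in these two cases. In case F it equals $\lim_{t\downarrow0}\{\Theta_k(h+tx)-\theta\}/t$, which is positively homogeneous in $x$.

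In case L, fix $x$ and put $t=\nu^{-1/2}$. The function $\exp D_k(h+tx)$ is semialgebraic in $t$. Thus $D_k(h+tx)$ is either $O(t^2)$, or at least $ct^\gamma$ for some $\gamma<2$ and all small $t$. Let $\tau\le u$ be the least index of the first kind. It is unchanged when $x$ is multiplied by a positive number. We have
$$
w_k\le\exp\{\nu D_\tau-\nu D_k-(k-\tau)C\log\nu\}.
$$
It follows that $w_k\{1+(\nu D_k)^{1/2}\}\to0$ for $k\ne\tau$. For $k>\tau$ this is due to the penalty. For $k<\tau$ it holds because $\nu D_k$ grows at least as a power of $\nu$. For the same reasons, the best dimension is eventually $\tau$. By Lemma 1,
$$
\delta(x)=\lim_{t\downarrow0}\{\Theta_\tau(h+tx)-\theta\}/t,
$$
and this limit is finite and positively homogeneous.

Finally, suppose that $D_k\ge c$ near $h$ for all $k<u$. Then $\tau=u$. On a smaller neighborhood, the weights with $k<u$ are exponentially small in $\nu$, and Lemma 1 gives (2). For the FG method the supposition holds because $D_k$ is continuous and $D_k(h)>0$ for $k<u$. For the 1D method, every limit of paths computed at $h'\to h$ is a population path. The supposition therefore holds if none of them stops early. ∎

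### Proof of Theorem 2

We have $\sqrt n(\widehat\theta-\theta)=F_n(\xi_n)$. The sets on which $(x,F_n(x))$ lies in a rectangle belong to one definable family. By Lemmas 2 and 3,
$$
(\xi_n,F_n(\xi_n))\overset d\to(Z,\delta(Z)).
$$

Next, $\sqrt n(\widehat\theta^*-\theta)=F_n^*(\xi_n+\xi_n^*)$. Here $F_n^*=F_n$ in cases L and F, and $F_n^*(x)=\sqrt2F_{n/2}(x/\sqrt2)$ in case C. In every case $F_n^*(x)\to\sqrt2\,\delta(x/\sqrt2)$.

Let $\Lambda_n(x)$ be the law of $F_n^*(x+Z')$. By Lemma 3, the bootstrap distribution function of $\sqrt n(\widehat\theta^*-\theta)$ differs from that of $\Lambda_n(\xi_n)$ by $o_P(1)$ uniformly. For each $x$, $\Lambda_n(x)$ converges weakly to the law of $\sqrt2\,\delta\{(x+Z')/\sqrt2\}$. The maps $\Lambda_n$ also share a Lipschitz constant in total variation. The extended continuous mapping theorem now gives the asserted joint convergence.

(i) If $\delta$ is linear almost everywhere, then $\Delta^*=\delta(Z')$ almost surely, and the bootstrap is consistent.

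Conversely, consistency implies that $\Delta^*$ is independent of $Z$ and has the law of $\Delta$. Since $\Delta+\Delta^*=\sqrt2\,\delta(W)$, the characteristic function $\varphi$ of $\ell^T\Delta$ satisfies $\varphi(\sqrt2t)=\varphi(t)^2$. For small fixed $t>0$, it follows that $1-|\varphi(2^{-k/2}t)|^2=O(2^{-k})$. Fatou's lemma, applied to the symmetrized variable, shows that the variance is finite. The functional equation then forces the mean to be zero.

Apply Lemma 4(b) to $f(x)=\sqrt2\,\ell^T\delta(x/\sqrt2)$. Equality holds on the left, so $\ell^T\delta$ is affine almost everywhere. Its mean is zero, so it is linear.

(ii) Lemma 4(b) with the same $f$ gives (4). Under (2) and the moment assumption, $\mathbb E^*\|F_n^*(\xi_n+\xi_n^*)\|^3=O_P(1)$. The first two bootstrap moments then converge along with the bootstrap law.

(iii) Let $q(Z)$ be the conditional $1-\alpha/2$ quantile of $|\Delta^*|$. Suppose that $|\delta(Z)|>(1+\sqrt2)q(Z)$. Then, with conditional probability at least $1-\alpha/2$,
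$$
\sqrt2\,|\delta(W)|\le|\delta(Z)|+q(Z)<\sqrt2\,|\delta(Z)|.
$$
By Lemma 4(c) with $f=|\delta|$, the supposition has probability at most $\alpha$. A left quantile is lower semicontinuous under weak convergence, so the portmanteau theorem gives the conclusion. ∎

### Proof of Theorem 3

(i) We first derive an exact identity for one step with $\theta\ne0$, in the notation of (7). Put $r=Nv$, which is orthogonal to $v$, and abbreviate $M^{(1)}$ to $M_1$. Projecting (7) onto $v^\perp$ gives
$$
(M_1-aI)r=\kappa\theta^{(1)}. \tag{9}
$$
For a monic polynomial $\pi$, define
$$
\pi^+(\lambda)=(\lambda-a)\pi(\lambda)-r^T\{\pi(\lambda)I-\pi(M_1)\}(\lambda I-M_1)^{-1}r .
$$
This is a monic polynomial of one degree higher. The relation $MM_1^ir=M_1^{i+1}r+(r^TM_1^ir)v$ gives, by induction,
$$
M_1^jr=M^jr-\sum_{i<j}(r^TM_1^ir)M^{j-1-i}v .
$$
Hence $\pi(M_1)r=\pi^+(M)v$. Combining this with (7) and (9) yields
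$$
\pi(M_1)\theta^{(1)}=Q_1f(M)\,\pi^+(M)\theta,\qquad f(\lambda)=\frac{\lambda-a}{(\lambda-a)^2+y^2}. \tag{10}
$$

Now run the algorithm at $(\theta_t,M_t)=h+tx$. Its directions are bounded semialgebraic functions of $t$, so they converge, and the limit is a population path $G(x)$. Since this path does not stop early, the numbers $y_j$, $j\le u$, stay bounded away from zero. By (7) and induction, each of the first $u$ directions lies within $O(t)$ of $\mathcal E$. Indeed, if this holds for the first $j$ directions, then both $Q\theta_t^{(j)}$ and the commutator of $M_t^{(j)}$ with $P$ are $O(t)$.

Apply (10) backward from step $u$, starting with $\pi=1$. This gives
$$
\theta_t^{(u)}=A_t\,\pi_t(M_t)\theta_t,\qquad A_t=Q_uf_u(M_t^{(u-1)})\cdots Q_1f_1(M_t),
$$
where $\pi_t$ is monic of degree $u$.

We claim that $\pi_t\to\chi$. Its coefficients depend continuously on $h+tx$ and the path, so it suffices to compute them in the limit. Suppose $\pi$ is the characteristic polynomial of $M^{(j)}$ on $Q_j\mathcal E$. The vector $r$ of step $j$ lies in this space, so $\pi(M^{(j)})r=0$. The Schur complement formula then shows that $\pi^+$ is the characteristic polynomial of $M^{(j-1)}$ on $Q_{j-1}\mathcal E$. Induction from $j=u$ proves the claim. In particular, $\pi_t(M_t)\theta_t\to\chi(M)\theta=0$.

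In $A_t$, keep the functions $f_j$, replace $M_t$ by $M$, and replace the directions by an orthonormal basis of $\mathcal E$ at distance $O(t)$. This changes $A_t$ by $O(t)$. The resulting operator annihilates $\mathcal E$ and equals $\prod_jf_j(M)$ on $\mathcal E^\perp$. Since $QM_t^i\theta_t=O(t)$ for every $i$, we conclude that
$$
\theta_t^{(u)}=\psi_{G(x)}(M)\,Q\chi(M_t)\theta_t+o(t)=t\,\psi_{G(x)}(M)\,QL(x)+o(t).
$$
This is (5) in case F. Case L follows because $\tau=u$ in the proof of Lemma 2.

(ii) By (7), a population path stays in $\mathcal E$ as long as the residual is nonzero. We may therefore work with $(\eta,\Omega)$ in $\mathbb R^u$. Let $\mathcal N_u$ be the set of pairs whose path is not unique up to signs, or that have a path that stops early. This set is semialgebraic and invariant under orthogonal changes of basis. We show by induction that it is null. For $u=1$ it is $\{\eta=0\}$.

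The first minimum $\phi_1$ is locally Lipschitz in $(\eta,\Omega)$, so it is differentiable almost everywhere. At a point of differentiability, all minimizers $v$ give the same gradient with respect to $\eta$. With $T=\Omega+\eta\eta^T$, this gradient is
$$
-\frac{2\,\eta^TT^{-1}v}{v^TT^{-1}v}\;T^{-1}v. \tag{11}
$$
It is nonzero when $\eta\ne0$. Otherwise $T^{-1}v=\Omega^{-1}v$, which would give $\phi_1\ge0$. Hence the first direction is unique up to sign almost everywhere.

Let $\eta\neq0$. Complete $v$ to an orthonormal basis that depends smoothly on $v$ within each of finitely many charts. In this basis write
$$
\Omega=\begin{pmatrix}a&r^T\\ r&\Omega_1\end{pmatrix},\qquad \eta=\begin{pmatrix}\eta_0\\ \eta_1\end{pmatrix}.
$$
By (7) and (9),
$$
\eta_1=(\Omega_1-aI)r/\kappa,\qquad \eta_0=(\kappa+\eta_1^Tr)/a .
$$
Thus $(\eta,\Omega)$ is a smooth function of $(v,a,\kappa,r,\Omega_1)$, where $a>0$ and $\kappa\ne0$. Both sets of variables have dimension $u+u(u+1)/2$.

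Unless $a$ is an eigenvalue of $\Omega_1$, the map $r\mapsto\eta_1$ is a linear bijection. By Fubini's theorem and the induction hypothesis, the values of $(v,a,\kappa,r,\Omega_1)$ with $(\eta_1,\Omega_1)\in\mathcal N_{u-1}$ form a null set. Its image under a smooth map between spaces of equal dimension is null. Hence $\mathcal N_u$ is null.

Outside $\mathcal N_u$, formula (5) is linear, and Theorem 2(i) applies.

Part (iii) was proved in Section 5.1. ∎

### Proof of Theorem 4

Take $(\eta,\Omega)$ as in Theorem 3(ii), and write $\psi$ for the function associated with its path. Let $e_i$ and $\lambda_i$ be the eigenvectors and eigenvalues of $M$ on $\mathcal E^\perp$. For almost every $\Omega_0$, the $\lambda_i$ are distinct and are not zeros of $\chi\psi$.

Put $\rho(x)=\psi(M)QL(x)$. Its coordinates are
$$
\rho_i(x)=\psi(\lambda_i)\chi(\lambda_i)\left\{e_i^Tx_\theta+e_i^Tx_M\Gamma(\lambda_iI-\Omega)^{-1}\eta\right\}.
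$$
Each $\rho_i$ involves a different row $e_i^Tx_M\Gamma$ with a nonzero coefficient. The $\rho_i$ and $\ell^Tx_\theta$ are therefore linearly independent functionals. In particular, for almost every $x$, the numbers $\rho_i^2/\lambda_i$ are positive, distinct and different from $C$.

Fix such an $x$, and run the algorithm at $h+tx$. After $u$ steps the residual is $t\rho+o(t)$, and the remaining matrix converges to the restriction of $M$ to $\mathcal E^\perp$.

Apply (6) to the next step. The product $(z^TMz)(z^TM^{-1}z)$ is at least one, with equality only at eigenvectors, and the subtracted term is $O(t^2)$. The next direction therefore converges, up to sign, to some $e_i$, and the minimum is at least $-t^2\rho_i^2/\lambda_i+o(t^2)$. The eigenvectors of the perturbed matrix attain the values $-t^2\rho_j^2/\lambda_j+o(t^2)$ for every $j$. Hence $i$ maximizes $\rho_i^2/\lambda_i$, and the new residual is $t(\rho-\rho_ie_i)+o(t)$.

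Repeating this argument gives, for $k\ge u$,
$$
t^{-1}\theta_t^{(k)}\to\sum_{i\in I_k}\rho_ie_i,\qquad t^{-2}D_k\to\sum_{i\in I_k}\rho_i^2/\lambda_i ,
$$
where $I_k$ indexes the $p-k$ smallest values of $\rho_i^2/\lambda_i$. The weights with $k<u$ are exponentially small. The remaining weights converge to even functions of $\rho$. Thus, almost everywhere,
$$
\delta(x)=x_\theta-R\{\rho(x)\}
$$
for an odd function $R$.

The variable $\ell^T\delta(\sqrt2Z)$ is therefore symmetric about zero. It has no atoms, because $\ell^TZ_\theta$ has a nondegenerate normal law given $\rho(Z)$. By Lemma 3 and (A3), it is the limit in distribution of $\sqrt n\,\ell^T\{\Theta(\widehat h^\circ,n)-\theta\}$. Theorem 1(i) now applies with $\mu_n=\ell^T\theta$ and $b=0$.

In case C with $u<p$, the function $R$ is nonzero for small nonzero $\rho$. It is bounded, by (8) with $j=p$. In case F with $u<k<p$, it equals different coordinate projections on different open sets. In both cases $\delta$ is nonlinear. ∎
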